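\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\title{On Embedding Arbitrary Codes in MDS Codes\\ over Alphabets of Quasi-Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a code of length $n$ and minimum distance at least $n-k+1$ over $m$ symbols, where $1\le k<n$. We prove that $P$ is the restriction to these $m$ symbols of an $(n,q^k,n-k+1)$ MDS code, in general non-linear, with
$$q\le (2\max\{m,n\})^{9\log_2k+16}.$$
The bound holds for all $m$, $n$ and $k$. It has two consequences for MDS codes over suitable alphabets of size $n^{O(\log n)}$. The packing estimate for minimum weight codewords, on which known upper bounds for the length rest, can be attained. Also, at every fixed rate, a ball of any fixed relative radius beyond the Johnson radius can contain exponentially many codewords.
\end{abstract}

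\section{Introduction}

Let $C$ be a code with $q^k$ words of length $n$ over an alphabet of $q$ symbols. It is \emph{maximum distance separable} (MDS) if its minimum distance is $d=n-k+1$. Equivalently, any $k$ symbols placed in any $k$ positions occur in exactly one codeword. No linearity is assumed.

Write $M_q(k)$ for the greatest length of such a code. Bush \cite{Bush} showed that $M_q(k)\le q+k-1$ for $k\ge2$. The Main Conjecture predicts that $M_q(k)\le q+1$ for $2\le k\le q$, except that $q+2$ is allowed when $q$ is even and $k\in\{3,q-1\}$. Recent preprints \cite{CH,CHZ,Lin} prove this for linear codes. Much less is known about the structure of non-linear MDS codes. Following Bruen and Silverman \cite{BS}, Yang and Zhang proved several bounds of the following kind.

\medskip

\textbf{Theorem 1.1} \cite{YZ} If $q$ is even, $k\ge4$, and $(k-1)!$ does not divide $(q+k-4)\cdots(q+1)q(q-2)$, then $M_q(k)\le q+k-3$.

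\medskip

Their argument is local. It takes a code containing the zero word and examines the set $C_{1,1}$ of codewords of weight $d$ that begin with $1,1$. A weight enumerator gives the average size of such sets, and the minimum distance gives a packing bound for each of them. The packing bound is valid in every code of distance $d$. One would like to know whether the MDS property forces anything more on a small set of codewords. In other words, which codes occur inside MDS codes, and over how large an alphabet?

For $d=2$ this is the embedding problem for partial Latin squares and hypercubes. Evans and Cruse proved the following.

\medskip

\textbf{Theorem 1.2} \cite{Evans,Cruse} (1) A partial Latin square of order $m$ embeds in a Latin square of every order at least $2m$.

(2) A finite partial Latin hypercube embeds in a finite Latin hypercube of the same dimension.

\medskip

Lindner \cite{Lindner} obtained a finite embedding for orthogonal partial Latin squares, which is the case $k=2$. Krotov and Sotnikova \cite{KS} studied the related problem for perfect codes. The general existence statement is due to Potapov.

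\medskip

\textbf{Theorem 1.3} \cite{Pot} Every code embeds in an MDS code with the same length and distance over some larger finite alphabet.

\medskip

For $k=2$ and fixed $n$, bounds on the new alphabet that are polynomial, and even linear, in the size of the old one are known \cite{DGY,BKLOT}. In coding theory, however, $n$ and $k$ grow together. When $k$ and $n-k$ are both proportional to $n$, we know of no earlier bound that is smaller than exponential in $n$.

In this paper we give a quasi-polynomial bound for all parameters (Theorem 2.4). If $1\le k<n$, then every code of length $n$ and distance at least $n-k+1$ over $m$ symbols is the restriction of an $(n,q^k,n-k+1)$ MDS code with
$$q\le(2\max\{m,n\})^{9\log_2k+16}.$$
Necessarily $q\ge m$, and the bounds of \cite{Bush} give $q>n/2$ when $2\le k\le n-2$. In that range, therefore, $\log q$ is optimal up to a factor $O(\log k)$. For suitable alphabets of size $n^{O(\log n)}$, we deduce that the packing bound for $C_{1,1}$ is attained (Corollary 2.4.1) and that the Johnson radius for list decoding is tight within the class of MDS codes (Corollary 2.4.2).

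The two basic operations in the proof are standard. One is a product of codes with a varying second factor. The other replaces an MDS subcode by another on the same symbols. Such switchings occur in \cite{KS,Pot}, and their use to separate the $k$-subsets of a block is the idea of the clique exchange in \cite{Kee}. What is new is the way they are iterated. The symbols introduced by each switching carry interpolation data about the given code, chosen so that $O(\log k)$ rounds suffice.

We now fix the notation. Throughout, $1\le k<n$, $[n]=\{1,\dots,n\}$, and an MDS code has length $n$ and dimension $k$. Let $F$ be a field with $Q\ge n$ elements, and fix distinct $a_1,\dots,a_n\in F$. For $f\in F[x]$ and $Z\subseteq[n]$, put
$$\bar f=(f(a_1),\dots,f(a_n)),\qquad Z(f)=\{i: f(a_i)=0\},\qquad p_Z=\prod_{i\in Z}(x-a_i).$$
The words $\bar f$ with $\deg f<k$ form the Reed--Solomon code $R$. Taking $e$ such polynomials at once gives an MDS code $R^e$ over $F^e$.

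Permuting the symbols in each position separately preserves the MDS property. So every translate of $R^e$ is MDS, and every word over $F^e$ lies in some MDS code. In particular, the words $\bar g$ with $g$ monic of degree $k$ form an MDS code. We also use the following well-known construction.

\medskip

\textbf{Theorem 1.4} Let $C$ be an MDS code over $X$, and for each $c\in C$ let $D_c$ be an MDS code over $Y$. Then the words
$$((c_1,y_1),\dots,(c_n,y_n)),\qquad c\in C,\ y\in D_c,$$
form an MDS code over $X\times Y$.

\medskip

Indeed, $k$ prescribed symbols determine first $c$ and then $y$.

Let $P\subseteq F^n$ be a code in which distinct words agree in at most $k-1$ positions. We write its words as $B=(B_1,\dots,B_n)$. For functions $\phi,\psi$ on $P$, we say that $\phi(B)$ \emph{determines} $\psi(B)$ if $\phi(B)=\phi(B')$ implies $\psi(B)=\psi(B')$ for all $B,B'\in P$.

A \emph{labelling} of $P$ is a sequence $u=(u_1,\dots,u_n)$ of functions on $P$ such that $u_i(B)$ determines $B_i$ for every $i$. It is \emph{$e$-completable} if there are injections $\iota_i:u_i(P)\to F^e$ such that all the words
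$$(\iota_1(u_1(B)),\dots,\iota_n(u_n(B))),\qquad B\in P,$$
lie in one MDS code over $F^e$.

\medskip

\textbf{Remark:} If one choice of injections works, then every choice works, because symbols can be permuted. Also, an $e$-completable labelling is $(e+1)$-completable, by Theorem 1.4 with every $D_c=R$.

\medskip

For labellings $u,v$ and $Z\subseteq[n]$, the \emph{hybrid} $[u,v]_Z$ is the labelling whose $i$-th function is $u_i$ for $i\in Z$ and $v_i$ for $i\notin Z$.

\section{New Embedding Bounds for MDS Codes}

The first theorem allows us to replace all but at most $k$ functions of a labelling by functions of our choice. We do not control which positions keep their old functions.

\medskip

\textbf{Theorem 2.1}~~Let $u,v$ be labellings of $P$. Suppose that $[u,v]_Z$ is $e$-completable for every $Z\subseteq[n]$ with $|Z|\le k$. Then $u$ is $(e+1)$-completable.

More precisely, identify each $u_i(P)$ with a subset of $F^e$ by any injection. Then there is an MDS code over $F\times F^e$ that contains the words
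\begin{equation}\label{base}
((0,u_1(B)),\dots,(0,u_n(B))),\qquad B\in P,
\end{equation}
and each of its other words has at most $k$ symbols in $\{0\}\times F^e$.

\medskip

\textbf{Proof:}~~Taking $Z=\{i\}$ and $Z=\emptyset$ shows that $u_i$ and $v_i$ each take at most $Q^e$ values. Fix injections, and regard all these functions as maps into $F^e$.

Let $g$ be monic of degree $k$. Then $|Z(g)|\le k$. By the hypothesis and the Remark, there is an MDS code $D_g$ over $F^e$ containing the word $[u,v]_{Z(g)}(B)$ for every $B\in P$. Apply Theorem 1.4 to the code of all the $\bar g$ and to the codes $D_g$. This gives an MDS code $M$ over $F\times F^e$.

For $B\in P$ and $i\in[n]$, define an injection $\phi_{B,i}:F\to F\times F^e$ by
$$\phi_{B,i}(y)=\begin{cases}(0,u_i(B))&\text{if }y=0,\\ (y,v_i(B))&\text{if }y\ne0.\end{cases}$$
For a polynomial $f$, let $\phi_B(f)$ be the word with $i$-th symbol $\phi_{B,i}(f(a_i))$. Put
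$$N_B=\{\phi_B(g): g\text{ monic of degree }k\},\qquad N'_B=\{\phi_B(f):\deg f<k\}.$$
By the choice of $D_g$, we have $N_B\subseteq M$. The $i$-th symbol of $\phi_B(g)$ determines $B_i$, so the sets $N_B$ are pairwise disjoint.

Let $I$ be any set of $k$ positions. The restrictions to $I$ of the words of $N_B$ list every element of $\prod_{i\in I}\phi_{B,i}(F)$ exactly once, and the same is true of $N'_B$. Hence replacing every $N_B$ by $N'_B$ does not change the multiset of restrictions to $I$. Therefore
$$M'=\Big(M\setminus\bigcup_{B\in P}N_B\Big)\cup\bigcup_{B\in P}N'_B$$
is an MDS code.

The words $\phi_B(0)\in M'$ are those in (\ref{base}). In every other word of $M'$, the first components are the values of a nonzero polynomial of degree at most $k$. At most $k$ of them are zero.\hfill$\Box$

\medskip

The next theorem gives a case in which a labelling can be completed directly.

\medskip

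\textbf{Theorem 2.2}~~Let $u$ be a labelling in which every $u_i$ takes at most $Q^s$ values. Suppose that to each $B\in P$ are assigned polynomials $h_{1,B},\dots,h_{b,B}$ of degree less than $k$, such that

(1) $u_i(B)$ determines $h_{t,B}(a_i)$ for all $i$ and $t$;

(2) $(h_{1,B},\dots,h_{b,B})$ determines $B$.

\noindent Then $u$ is $(b+s)$-completable.

\medskip

\textbf{Proof:}~~Regard each $u_i$ as a map into $F^s$. Let $c(B)\in R^b$ be the word with $i$-th symbol $(h_{1,B}(a_i),\dots,h_{b,B}(a_i))$. By (1), the map
$$u_i(B)\longmapsto(c(B)_i,u_i(B))$$
is a well-defined injection from $u_i(P)$ to $F^b\times F^s$. By (2), the words $c(B)$ are distinct. For $c=c(B)$, let $D_c$ be the translate of $R^s$ containing $u(B)$. For all other $c\in R^b$, let $D_c=R^s$. Theorem 1.4 gives the required MDS code.\hfill$\Box$

\medskip

We now describe the data that the new symbols will carry. Put
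$$\ell=\lfloor\log_2k\rfloor+1,$$
so that $2^\ell>k$. Let $I\subseteq[n]$ have $k$ elements. Number them $0,1,\dots,k-1$ in increasing order, and write these numbers with $\ell$ binary digits. For $1\le t\le\ell$ and $\epsilon\in\{0,1\}$, let $I(t,\epsilon)$ consist of the elements whose $t$-th digit is $\epsilon$.

For $G\subseteq[n]$ and $B\in P$, let $f_{G,B}$ be the polynomial of degree less than $|G|$ with $f_{G,B}(a_j)=B_j$ for all $j\in G$. It is zero if $G$ is empty. The \emph{record of $I$ at position $i$} is the vector
$$\rho_{I,i}(B)=\Big(\sum_{j\in I}B_j,\ \big(f_{I(t,\epsilon),B}(a_i)\big)_{1\le t\le\ell,\ \epsilon\in\{0,1\}}\Big)\in F^{2\ell+1}.$$

\medskip

\textbf{Theorem 2.3}~~Let $u$ be a labelling in which every $u_i$ takes at most $Q^s$ values. Let $I,Y\subseteq[n]$ satisfy $|I|=k$ and
\begin{equation}\label{test}
|Y\setminus I|\le k-|Y|.
\end{equation}
Suppose that $u_i(B)$ determines $\rho_{I,i}(B)$ for every $i\notin Y$. Then $u$ is $(s+\ell+1)$-completable.

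\medskip

\textbf{Proof:}~~Put $\lambda=k-|Y|$ and $D=I\setminus Y$. By (\ref{test}), $\lambda\ge0$ and
$$|D|=k-|Y\cap I|=\lambda+|Y\setminus I|\le2\lambda.$$
Call $G$ \emph{usable} if it is one of the sets $I(t,\epsilon)$ and $|G\cap D|\le\lambda$. For a usable $G$, put
$$h_{G,B}=f_{G,B}\cdot p_{Y\setminus G}.$$
Its degree is less than
$$|G|+|Y\setminus G|=|Y|+|G\cap D|\le k.$$

We check that $u_i(B)$ determines $h_{G,B}(a_i)$ for every $i$. If $i\in Y\setminus G$, the value is zero. If $i\in Y\cap G$, it is $B_i\,p_{Y\setminus G}(a_i)$. If $i\notin Y$, it is determined by $\rho_{I,i}(B)$. Moreover, $h_{G,B}$ determines $f_{G,B}$, and hence determines $B_j$ for all $j\in G$.

For each $t$, the sets $I(t,0)$ and $I(t,1)$ partition $I$. Since $|D|\le2\lambda$, one of them is usable; call it $G_t$. An element of $I$ outside $G_1\cup\dots\cup G_\ell$ has all its binary digits prescribed, so there is at most one such element. Thus $h_{G_1,B},\dots,h_{G_\ell,B}$ determine all but at most one of the symbols $B_j$ with $j\in I$.

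We add one more polynomial. If $\lambda=0$, then $D$ is empty, so $I\setminus G_1$ is usable, and we take $h_{I\setminus G_1,B}$. If $\lambda\ge1$, we take
$$\Big(\sum_{j\in I}B_j\Big)p_Y.$$
This polynomial has degree less than $k$. Its value at $a_i$ is zero for $i\in Y$, and is determined by $\rho_{I,i}(B)$ for $i\notin Y$.

In both cases the $\ell+1$ polynomials determine $B_j$ for all $j\in I$. Distinct words of $P$ agree in fewer than $k$ positions, so they determine $B$. Theorem 2.2 now applies with $b=\ell+1$.\hfill$\Box$

\medskip

We come to the main theorem. Its proof applies Theorem 2.1 repeatedly. Each time, we choose a $k$-set containing the positions that kept their old functions, and we include its record in the next three sets of new functions. We show that if (\ref{test}) keeps failing, then a certain nonnegative integer is at least halved every two rounds.

\medskip

\textbf{Theorem 2.4}~~Let $1\le k<n$, let $A$ be a set of $m$ symbols, and let $P\subseteq A^n$ have minimum distance at least $n-k+1$. Let $Q\ge\max\{m,n\}$ be a prime power, and let $q=Q^e$ for an integer
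$$e\ge9\lfloor\log_2k\rfloor+16.$$
Then there is an $(n,q^k,n-k+1)$ MDS code $C$, over an alphabet containing $A$, such that
$$C\cap A^n=P.$$
Every word of $C\setminus P$ has at most $k$ symbols in $A$. In particular, one can take $q\le(2\max\{m,n\})^{9\log_2k+16}$.

\medskip

\textbf{Proof:}~~Identify $A$ with a subset of $F$. The hypothesis on $e$ says that $e\ge9\ell+7$. For each $Z\subseteq[n]$ with $|Z|\le k$, fix a $k$-set $I(Z)\supseteq Z$.

Let $Z_1,Z_2,\dots$ be subsets of $[n]$ of size at most $k$, and put $I_j=I(Z_j)$. Define labellings $u^0,u^1,\dots$ and $v^1,v^2,\dots$ by
\begin{align*}
u^0_i(B)&=B_i,\\
v^j_i(B)&=\big(B_i,\ \rho_{I_{j-1},i}(B),\ \rho_{I_{j-2},i}(B),\ \rho_{I_{j-3},i}(B)\big),\\
u^j&=[u^{j-1},v^j]_{Z_j}.
\end{align*}
A record is omitted if the index of its set is not positive. Note that $u^{j-1}$ and $v^j$ depend only on $Z_1,\dots,Z_{j-1}$. Every function $u^j_i$ takes at most $Q^{6\ell+4}$ values, since $1+3(2\ell+1)=6\ell+4$. Put
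$$e_0=(6\ell+4)+(\ell+1)=7\ell+5.$$

We claim that $u^1$ is $(e_0+2\ell+1)$-completable for every choice of $Z_1$. Suppose that this fails for some $Z_1$. By Theorem 2.1 applied to $u^1$ and $v^2$, there is a set $Z_2$ for which $u^2$ is not $(e_0+2\ell)$-completable. Continuing in this way, we obtain $Z_1,\dots,Z_{2\ell+2}$ such that $u^j$ is not $(e_0+2\ell+2-j)$-completable for $1\le j\le2\ell+2$. By the Remark, none of these labellings is $e_0$-completable.

For $1\le j\le2\ell+1$, define
$$x_j=|Z_{j+1}\setminus I_j|.$$
Fix $j$ with $1\le j\le2\ell-1$, and put
$$Y_1=Z_{j+2}\cap Z_{j+3},\qquad Y_0=Z_{j+1}\cap Y_1,\qquad \lambda_1=k-|Y_1|,\qquad\lambda_0=k-|Y_0|.$$
We apply Theorem 2.3 to $u^{j+3}$ in two ways.

If $i\notin Y_0$, then $u^{j+3}_i$ is one of $v^{j+1}_i$, $v^{j+2}_i$, $v^{j+3}_i$. Each of these contains the record of $I_j$ at $i$. Since $u^{j+3}$ is not $e_0$-completable, (\ref{test}) fails for $I=I_j$ and $Y=Y_0$. Hence
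\begin{equation}\label{first}
\lambda_0+1\le|Y_0\setminus I_j|\le|Z_{j+1}\setminus I_j|=x_j.
\end{equation}
If $i\notin Y_1$, then $u^{j+3}_i$ is $v^{j+2}_i$ or $v^{j+3}_i$. Both contain the record of $I_{j+1}$ at $i$. So (\ref{test}) also fails for $I=I_{j+1}$ and $Y=Y_1$. As $I_{j+1}\supseteq Z_{j+1}$, this gives
\begin{equation}\label{second}
\lambda_1+1\le|Y_1\setminus I_{j+1}|\le|Y_1\setminus Z_{j+1}|=\lambda_0-\lambda_1.
\end{equation}
Finally, $I_{j+2}\supseteq Z_{j+2}$ gives
\begin{equation}\label{third}
x_{j+2}\le|Z_{j+3}\setminus Z_{j+2}|=|Z_{j+3}|-|Y_1|\le\lambda_1.
\end{equation}
From (\ref{first}), (\ref{second}) and (\ref{third}) we get $2x_{j+2}\le2\lambda_1\le\lambda_0-1\le x_j-2$, that is,
$$2(x_{j+2}+2)\le x_j+2.$$
Using this for $j=1,3,\dots,2\ell-1$, we obtain
$$2^{\ell+1}\le2^\ell(x_{2\ell+1}+2)\le x_1+2\le k+2.$$
But $2^{\ell+1}\ge2k+2>k+2$. This contradiction proves the claim.

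Now $e-1\ge9\ell+6=e_0+2\ell+1$. So every hybrid $[u^0,v^1]_Z$ with $|Z|\le k$ is $(e-1)$-completable. Fix an injection $\iota:A\to F^{e-1}$, and identify $a\in A$ with $(0,\iota(a))\in F\times F^{e-1}$. The second part of Theorem 2.1 gives an MDS code $C$ over $F\times F^{e-1}$ that contains $P$, and whose other words have at most $k$ symbols in $A$. Since $k<n$, it follows that $C\cap A^n=P$.

For the last assertion, take the least allowed $e$, and let $Q$ be the least power of $2$ with $Q\ge\max\{m,n\}$.\hfill$\Box$

\medskip

We return to the sets used by Yang and Zhang. Let $d=n-k+1\ge3$. For a code $C$ whose alphabet has two distinguished symbols $0$ and $1$, let $C_{1,1}$ be the set of its words of weight $d$ whose first two symbols are $1$. Let $A(N,4,w)$ be the greatest size of a binary code of length $N$, constant weight $w$ and minimum distance at least $4$.

\medskip

\textbf{Corollary 2.4.1}~~Let $d=n-k+1\ge3$. Every code $C$ of length $n$ and minimum distance at least $d$ satisfies
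$$|C_{1,1}|\le A(n-2,4,d-2).$$
Equality holds for some $(n,q^k,d)$ MDS code that contains the zero word and has $q\le(2n)^{18\log_2k+32}$.

\medskip

\textbf{Proof:}~~Let two distinct words of $C_{1,1}$ have supports $S$ and $S'$, and put $j=|S\setminus S'|$. They differ in at most $|S\cup S'|-2=d+j-2$ positions, so $j\ge2$. Deleting positions $1$ and $2$ from the supports gives the bound.

Conversely, take a family $\mathcal S$ of $A(n-2,4,d-2)$ subsets of $[n]$, each of size $d$ and containing $\{1,2\}$, with $|S\setminus S'|\ge2$ for distinct members. Choose the field $F$ with $n\le Q<2n$. For $S\in\mathcal S$, put $g_S=p_{[n]\setminus S}$, which has degree $k-1$. Use the alphabet $F^2$, with distinguished symbols $(0,0)$ and $(1,1)$. Let $w_S$ have the symbol $(1,1)$ in positions $1$ and $2$, and the symbol
$$\Big(\frac{g_S(a_i)}{g_S(a_1)},\ \frac{g_S(a_i)}{g_S(a_2)}\Big)$$
in each position $i\ge3$. Its support is $S$.

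Let $S\ne S'$. The words $w_S$ and $w_{S'}$ agree in positions $1$ and $2$, and in their common zeros, of which there are at most $k-3$. If they agree nowhere else, they agree in at most $k-1$ positions. Otherwise they agree at some $i\in S\cap S'$ with $i\ge3$. Then $g_S/g_{S'}$ has the same value $\mu$ at $a_1$, $a_2$ and $a_i$. The nonzero polynomial $g_S-\mu g_{S'}$ has degree at most $k-1$ and vanishes at every position of agreement. So again there are at most $k-1$ such positions.

Thus the words $w_S$, together with the zero word, form a code of distance at least $d$ over $Q^2$ symbols. Apply Theorem 2.4 with $Q^2$ in place of $Q$ and the least allowed $e$.\hfill$\Box$

\medskip

Consider next a code whose distinct words agree in fewer than $\kappa n$ positions. If $\alpha>\sqrt\kappa$, the Johnson bound says that the number of codewords agreeing with a given word in at least $\alpha n$ positions is bounded in terms of $\kappa$ and $\alpha$. For general codes, a random construction shows that the threshold $\sqrt\kappa$ cannot be lowered; see \cite{GRS}. Theorem 2.4 transfers this construction to MDS codes.

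\medskip

\textbf{Corollary 2.4.2}~~Let $0<\kappa<1$ and $0<\alpha<\sqrt\kappa$. There is $c>0$ such that, for all sufficiently large $n$ and for $k=\lceil\kappa n\rceil$, there is an $(n,q^k,n-k+1)$ MDS code with
$$q\le(2n)^{9\log_2n+16}$$
in which at least $2^{cn}$ codewords agree with one fixed word in at least $\alpha n$ positions each.

\medskip

\textbf{Proof:}~~Choose $\beta$ with $\alpha<\beta<\sqrt\kappa$, and then an integer $m\ge2$ with
$$\theta=\beta^2+\frac{(1-\beta)^2}{m-1}<\kappa.$$
Form random words over $\{0,1,\dots,m-1\}$ with independent symbols. Each symbol is $0$ with probability $\beta$, and is otherwise uniform among the nonzero symbols. Two such words agree in a given position with probability $\theta$.

Put $\gamma=2\min\{(\beta-\alpha)^2,(\kappa-\theta)^2\}$. By Hoeffding's inequality, a word has fewer than $\alpha n$ zeros with probability at most $\exp(-\gamma n)$. Likewise, two words agree in at least $\kappa n$ positions with probability at most $\exp(-\gamma n)$.

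Take $N=\lfloor\exp(\gamma n/3)\rfloor$ words. For large $n$ we have $(N+N^2)\exp(-\gamma n)<1$, so there is a choice in which none of these events occurs. The chosen words are distinct, any two agree in at most $k-1$ positions, and each agrees with the zero word in at least $\alpha n$ positions. For large $n$ we also have $m\le n$ and $k<n$. Theorem 2.4 completes the proof.\hfill$\Box$

\section{Conclusion}

For $1\le k<n$, we have shown that every code of length $n$ and distance at least $n-k+1$ over $m$ symbols is the restriction of an MDS code of dimension $k$ over at most $(2\max\{m,n\})^{9\log_2k+16}$ symbols. Over the alphabets of Theorem 2.4, the minimum distance is therefore the only constraint on the codewords that lie in a set of $m$ symbols. Consequently, neither the packing estimate for $C_{1,1}$ nor the Johnson radius can be improved by an argument that applies to all MDS codes.

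The theorem gives no new upper bound for $M_q(k)$, since the codes it constructs are much shorter than their alphabet size. It shows that a stronger local estimate would have to use a restriction on the alphabet, such as $n$ being close to $q$. We have not determined whether the exponent $O(\log k)$ can be replaced by an absolute constant.

\end{document}
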